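# The Price of Simultaneous Optimality in Active Sequential Signal Detection: Unspecified Error Levels and Multiple Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals are sought among $K$ independent i.i.d. data streams with simple hypotheses, under familywise error constraints. Xing and Fellouris showed that, when one stream is observed at a time, a single policy asymptotically minimizes the expected time of the $k$th signal declaration for every $k$. We determine how far this property extends, to first order as the two error levels vanish with a fixed ratio of logarithms.

If the sampling rule may not depend on the size of the error levels, we find the exact factor that must be lost, for all densities and every signal set. With one sensor and $m$ signals it is at least $1+1/2+\cdots+1/m$. If the levels are given but $M$ streams can be observed at a time, we describe the attainable declaration times exactly. The worst-case loss over densities is then $\big(1-\frac uM(1-\frac1M)^u\big)^{-1}$, where $u=\min\{M,K-M\}$. If the logarithms of the levels are known up to a common factor $R$, the worst-case loss over $K$ and the densities is $1+\log R$ for $M=1$, and we find its limit as $M\to\infty$. For every choice of densities, no loss occurs if and only if $M=K$ or $M=R=1$.

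**Index Terms.** Active sampling, anytime sampling rules, asynchronous decisions, lower bounds, sequential multiple testing.

## I. Introduction

Suppose that a few sensors are shared among many channels, and that every channel carrying a signal should be reported as soon as the evidence allows. The time of the final decision says little about such a system, because each report can be acted on when it arrives.

Most of the theory of multi-stream testing under sampling constraints concerns one criterion. This may be a common stopping time [3], [4], [5] or a total cost of delay [6]. Several criteria were optimized together in [2], where all streams are observed at all times. For one sensor, Xing and Fellouris [1] considered the expected time until the $k$th signal declaration or termination. They proved that one policy is first-order optimal for every $k$ and every signal set. Related criteria appear in good arm identification [7], [8].

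We examine two features of the result in [1]. The first is that its sampling rule uses the error levels to decide when to leave a stream. Optimal sampling rules for a single criterion often do not need them [9], [10], and such a rule has also been developed for finding one good arm [11]. This matters when the level is set after data collection has begun, or when the same data serve users with different tolerances. The second feature is the single sensor. It is suggested in [1, Section VII] that simultaneous optimality may fail with more.

We show that both features are essential. We keep the model of [1], with $K\ge2$ fixed, and let the false-alarm and missed-detection levels $\alpha,\beta$ vanish with $|\log\beta|/|\log\alpha|$ fixed. There are $M$ sensors, and the sampling rule knows only that $|\log\alpha|\in[a,Ra]$. The *price* is the smallest factor within which all criteria can be kept of their separate optima, throughout this range. Write $H_n=1+1/2+\cdots+1/n$. Our results are as follows.

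1. **Unspecified levels ($R=\infty$).** We give the price in closed form for all densities, signal sets and $M$. For one sensor and $m$ signals it is at least $H_m$. By contrast, any one value of $k$ can be served optimally at all levels.
2. **Given levels ($R=1$).** We characterize the attainable declaration times by linear inequalities. This gives the price of every instance, and the worst-case price for every pair $(K,M)$.
3. **A bounded range ($R<\infty$).** The worst-case price over $K$ and the densities is $1+\log R$ when $M=1$. As $M\to\infty$, it tends to the root $\rho>1$ of $\log\frac{\rho}{\rho-1}+\frac{\log R}{\rho}=1$.
4. **A dichotomy.** For all densities, the price equals one exactly when $M=K$ or $M=R=1$. These are the settings of [2] and [1].

The lower bounds hold even for policies tuned to the true signal set. They rest on a pathwise inequality for the sample counts, averaged over time scales when $R>1$.

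Several ingredients come from other areas. The benchmark $v_k$ below is McNaughton's preemptive makespan [12], and feasibility conditions for preemptive scheduling with deadlines are classical [13]. For $K\ge2M-1$, the worst-case price in item 2 equals the optimal ratio for online preemptive scheduling found by Chen, van Vliet and Woeginger [14], and our geometric example is the hard instance from that problem. Harmonic allocations and logarithmic losses occur in fixed-budget best arm identification [15], [16] and in hyperbolic dovetailing [17]. There they are caused by ignorance of the instance, whereas here the densities are known. The expression $1+\log R$ is also familiar from online knapsack problems [18].

Section II sets up the problem. Section III gives the lower bounds, and Section IV constructs the policies. Section V computes the prices, Section VI evaluates them in an example, and Section VII lists what remains open. The longer proofs are in the appendices.

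## II. Problem formulation

### A. Streams and policies

There are $K\ge2$ independent streams. The $j$th sample from stream $i\in[K]$ reveals $X_i(j)$. These variables are i.i.d. with density $f_i$ if the stream is a *noise* and $g_i$ if it is a *signal*. Our only distributional assumption is
$$I_i:=\int g_i\log\frac{g_i}{f_i}\in(0,\infty),\qquad J_i:=\int f_i\log\frac{f_i}{g_i}\in(0,\infty).$$
We write $\mathrm P_B$ and $\mathrm E_B$ when the signal set is $B\subseteq[K]$. The log-likelihood ratio (LLR) of the first $j$ samples from stream $i$ is
$$\lambda_i(j):=\sum_{l\le j}\log\frac{g_i(X_i(l))}{f_i(X_i(l))}.$$

Fix $M\in[K]$. A *sampling rule* $S$ selects, at each time $n\ge1$, a set $S(n)$ of at most $M$ streams. It may use past observations and independent randomization. Let $N_i(n)$ be the number of samples from stream $i$ by time $n$.

A *policy* adds a stopping time $T_{\rm stop}$ and an adapted increasing sequence of sets $D(n)$ of declared signals. We require $D(0)=\emptyset$, $D(n)\setminus D(n-1)\subseteq S(n)$, and $D(n)=D(T_{\rm stop})$ for $n>T_{\rm stop}$. Put
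$$T_k:=\inf\{n:|D(n)|\ge k\},\qquad U_k:=T_k\wedge T_{\rm stop},\qquad k\in[K].$$

### B. Error levels and criteria

Fix $r\in(0,\infty)$. A policy has *accuracy* $x>0$ if, for every $B$, it terminates $\mathrm P_B$-almost surely and
$$\mathrm P_B\big(D(T_{\rm stop})\not\subseteq B\big)\le \alpha:=e^{-x},\qquad \mathrm P_B\big(B\not\subseteq D(T_{\rm stop})\big)\le\beta:= e^{-rx}.$$
Let $\Delta(x)$ be the class of these policies, and let $\mathcal J_{B,k}(x):=\inf_{\Delta(x)}\mathrm E_B[U_k]$. For $M=1$ these are the criteria of [1].

### C. Designs and their price

For $R\in[1,\infty]$, let $Y_R:=\{y\in\mathbb R:1\le y\le R\}$. An *$R$-design* specifies, for each $a\ge1$, one sampling rule $S^a$ and policies $\delta^{a,y}\in\Delta(ay)$, $y\in Y_R$, all of which use $S^a$. Declarations and termination may therefore depend on the exact accuracy, while sampling depends only on its range. An $\infty$-design is *level-free* if $S^a$ does not depend on $a$.

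Let $U_k^{a,y}$ be the time $U_k$ of $\delta^{a,y}$. The *ratio* of a design under $B$ is
$$\rho_B:=\limsup_{a\to\infty}\ \sup_{y\in Y_R}\ \max_{k\in[K]}\ \frac{\mathrm E_B[U_k^{a,y}]}{\mathcal J_{B,k}(ay)}.$$
Taking infima over $R$-designs, we define the *prices*
$$\pi_B(R):=\inf\rho_B,\qquad \pi(R):=\inf\max_B\rho_B.$$
Both are non-decreasing in $R$, and $\pi(R)\ge\pi_B(R)\ge1$. The main result of [1] gives $\pi(1)=1$ when $M=1$.

### D. Workloads

Whenever $B$ is fixed, we put $m:=|B|$ and relabel the streams so that $B=[m]$ and $I_1\ge\cdots\ge I_m$. Define
$$p_i:=\begin{cases}1/I_i,&i\le m,\\ r/J_i,&i>m,\end{cases}\qquad L_k:=\sum_{i\le k}p_i,\qquad v_k:=\begin{cases}\max\{p_k,\ L_k/M\},&k\le m,\\ \max\{\max_ip_i,\ L_K/M\},&k>m.\end{cases}$$
The sequence $(v_k)$ is non-decreasing, and
$$v_k\ge\max_{i\le k}p_i,\qquad Mv_k\ge L_k\qquad\text{for all }k\in[K].\tag{1}$$

For a vector $z$ and $F\subseteq[K]$, write $z(F):=\sum_{k\in F}z_k$. Let $F^*$ consist of the $\min\{M,|F|\}$ largest indices in $F$. Finally, put $\omega:=1-1/M$.

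## III. Universal lower bounds

Fix $B$ and a sampling rule, and extend each $N_i$ to $[0,\infty)$ by linear interpolation. At accuracy $x$, stream $i$ needs about $xp_i$ samples, so we set
$$C_i(x):=\inf\{t:N_i(t)\ge xp_i\}\in(0,\infty].$$
For $k\le m$, let $W_k(x)$ be the $k$th smallest of $C_1(x),\dots,C_m(x)$. For $k>m$, let $W_k(x):=\max_{i\in[K]}C_i(x)$. These times do not involve the decisions, which lets us compare policies that share a sampling rule.

**Lemma III.1.** *For each $\epsilon\in(0,1)$,*
$$\lim_{x\to\infty}\ \inf_{\Delta(x)}\ \mathrm P_B\big(U_k\ge W_k((1-\epsilon)x)\text{ for all }k\big)=1.$$

**Lemma III.2.** *On every sample path, for all $x>0$ and $t\ge0$,*
$$\sum_{k=1}^K\Big[\big(xp_k-(W_k(x)-t)^+\big)^++p_k\int_x^\infty 1\{W_k(z)\le t\}\,dz\Big]\le Mt.\tag{2}$$

The first term in (2) counts samples that must already have been taken, since a stream yields at most one sample per time unit. The second counts samples that serve accuracies above $x$.

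**Theorem III.1.** *Fix $B\subseteq[K]$.*

*(i) For any family of policies $\delta^x\in\Delta(x)$, any $k\in[K]$ and any nonempty $F\subseteq[K]$,*
$$\liminf_{x\to\infty}\frac{\mathrm E_B[U_k]}x\ge v_k,\qquad \liminf_{x\to\infty}\sum_{j\in F^*}\frac{\mathrm E_B[U_j]}x\ge p(F).\tag{3}$$

*(ii) Suppose an $R$-design satisfies $\limsup_{a\to\infty}\mathrm E_B[U_k^{a,y}]/(ay)\le t_k<\infty$ for all $k$ and $y\in Y_R$. Let $\gamma>0$ and $\psi(s):=(1+s)^{-1-\gamma}$. Then*
$$\gamma\sum_{k=1}^Kp_k\Big[\int_0^1\psi(t_k-\theta p_k)\,d\theta+\int_1^R\psi(yt_k)\,dy\Big]\le M.\tag{4}$$

*Proof.* The two lemmas and the theorem are proved in Appendix A. ∎

## IV. The scheduled SPRT

We now combine local sequential probability ratio tests (SPRTs) with a sampling timetable.

A *target* for $B$ is a non-decreasing vector $t\in(0,\infty]^K$ that is constant on $\{k:k>m\}$. An *$R$-plan* for $t$ consists of non-decreasing 1-Lipschitz functions $h_1,\dots,h_K$ on $[0,\infty)$, vanishing at zero, such that
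$$\sum_kh_k(s)\le Ms\quad(s\ge0),\qquad h_k(yt_k)\ge yp_k\quad(y\in Y_R,\ t_k<\infty).\tag{5}$$

We use two candidates. The *linear* one is $h_k(s)=sp_k/t_k$, with $1/\infty=0$. The *lazy* one postpones every sample as long as possible:
$$h_k(s)=\big(p_k-(t_k-s)^+\big)^++p_k\int_1^R1\{yt_k\le s\}\,dy.\tag{6}$$
If $t_k\ge p_k$ for all $k$, both candidates meet every requirement except possibly the first inequality in (5).

Suppose a plan is given for every $B$. Fix $a\ge1$ and $\epsilon>0$, and put $a':=(1+2\epsilon)a$. Lemma D.1, applied to the functions $s\mapsto a'h_i(s/a')$, gives sets $\sigma_B(1),\sigma_B(2),\dots$ of at most $M$ streams. Stream $i$ lies in at least $\lfloor a'h_i(n/a')\rfloor$ of the first $n$ sets. In the original labels, the policy is as follows.

- **Sampling.** At time $n=j^2$, sample the stream whose index is congruent to $j$ modulo $K$. At other times, sample $\sigma_{\hat B(n-1)}(n)$, where $\hat B(n):=\{i:\lambda_i(N_i(n))>0\}$. Idle sensors may be assigned in any fixed way.
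- **Declarations at accuracy $x$.** Declare a stream when its LLR first reaches $x+\log K$, provided this happens no later than termination.
- **Termination at accuracy $x$.** Stop once every LLR has left $(-rx-\log K,\ x+\log K)$ at least once.

Sparse forced exploration is a standard device; see, e.g., [10].

**Theorem IV.1.** *Suppose every $B$ is assigned a target $t_B$ with an $R$-plan. Then there is an $R$-design such that*
$$\limsup_{a\to\infty}\ \sup_{y\in Y_R}\frac{\mathrm E_B[U_k^{a,y}]}{ay}\le t_{B,k}\qquad\text{for all }B\text{ and }k.\tag{7}$$
*If $R=\infty$ and all the plans are linear, the design can be taken level-free.*

*Proof.* See Appendix B. ∎

**Corollary IV.1.** *For all $B$ and $k$, we have $\mathcal J_{B,k}(x)\sim xv_k$ as $x\to\infty$. For each fixed $k$, one level-free design attains this asymptotic value under every $B$.*

*Proof.* The lower bound is (3). Fix $k$. For each $B$ with $k\le m$, take $t_j=v_k$ for $j\le k$ and $t_j=\infty$ otherwise. For each $B$ with $k>m$, take $t_j=v_k$ for all $j$. The linear candidates are plans by (1), so Theorem IV.1 applies. ∎

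## V. The price of simultaneous optimality

### A. Unspecified error levels

By Corollary IV.1, one criterion can be optimized at all levels. By [1], with one sensor all criteria can be optimized at one level. The next theorem gives the cost of asking for both.

**Theorem V.1.** *For all $M$, all densities and every $B$,*
$$\pi_B(\infty)=\max\Big\{1,\ \frac1M\sum_{k=1}^K\frac{p_k}{v_k}\Big\}.\tag{8}$$
*One level-free design attains these values under all $B$. In particular, for $M=1$,*
$$\pi_B(\infty)=\sum_{k=1}^m\frac{1/I_k}{1/I_1+\cdots+1/I_k}+1-\frac{L_m}{L_K}\ \ge\ H_m.$$
*For every $M$,*
$$1+H_K-H_M\ \le\ \pi(\infty)\ \le\ K/M,\tag{9}$$
*and neither bound can be improved uniformly over the densities.*

*Proof.* Suppose a design has finite ratio $\rho$ under $B$. By Corollary IV.1, inequality (4) holds with $t=\rho v$. Dropping its first integral and evaluating the second gives
$$\sum_k\frac{p_k}{\rho v_k}(1+\rho v_k)^{-\gamma}\le M.$$
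Let $\gamma\downarrow0$. Since also $\rho\ge1$, this proves the lower bound in (8).

Conversely, let $\rho$ be the right side of (8). The slopes $p_k/(\rho v_k)$ are at most one and sum to at most $M$. Hence the target $\rho v$ has a linear plan, and Theorem IV.1 proves attainment under all $B$ at once.

For $k\le m$ we have $L_k\le kp_k$, so $p_k/v_k\ge\min\{1,M/k\}$. This gives the bound $H_m$ and, with $B=[K]$, the left side of (9). The right side follows from $p_k\le v_k$.

If all $I_i$ and $J_i/r$ share one value, then (1) gives $p_k/v_k\le\min\{1,M/k\}$ for all $B$ and $k$, so the left bound is attained. The right bound is approached with $B=[K]$ as all ratios $p_{k+1}/p_k$ tend to infinity. ∎

### B. Several sensors at given error levels

**Theorem V.2.** *Let $R=1$.*

*(i) Given a finite target $t_B$ for every $B$, some design satisfies (7) if and only if*
$$t_B(F^*)\ge p(F)\qquad\text{for all }B\text{ and all nonempty }F\subseteq[K].\tag{10}$$

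*(ii) We have $\pi_B(1)=\max_{F\neq\emptyset}p(F)/v(F^*)$, and one design attains these values under all $B$.*

*(iii) With $u:=\min\{M,K-M\}$, the maximum of $\pi(1)$ over all densities is*
$$\Big(1-\frac uM\,\omega^u\Big)^{-1}.\tag{11}$$
*It is attained by Gaussian streams.*

*Proof.* Necessity in (i) is (3). For sufficiency, fix $B$ and write $t=t_B$. Singletons in (10) give $t_k\ge p_k$, so we may use the lazy candidate (6).

Fix $s$ and let $F:=\{k:h_k(s)>0\}$. If $|F|\le M$, then $\sum_kh_k(s)\le Ms$ because $h_k(s)\le s$. Otherwise, use $h_k(s)\le p_k-t_k+s$ on $F^*$ and $h_k(s)\le p_k$ on $F\setminus F^*$. This gives
$$\sum_kh_k(s)\le p(F)-t(F^*)+Ms\le Ms.$$
Theorem IV.1 now proves (i).

The lower bound in (ii) follows from (3) and Corollary IV.1. The upper bound follows from (i) with targets proportional to $v$. Part (iii) is proved in Appendix C. ∎

For $K\ge2M-1$, the value (11) is $1/(1-\omega^M)$. It equals $4/3$ for two sensors and tends to $e/(e-1)$ as $M\to\infty$.

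*Remark 1.* A weaker form of simultaneous optimality holds for every $M$. Take the shortest-first target $t_k=p_k+p_{k-M}+p_{k-2M}+\cdots$ for $k\le m$, and $t_k=\infty$ for $k>m$. Within each residue class modulo $M$, the intervals $(t_k-p_k,t_k)$, $k\le m$, are disjoint, so (6) is a 1-plan. For $l\le m$, this target makes the second bound in (3) tight at $F=[l]$. Summing over $l=k,k-M,\dots$ shows that one design minimizes $\mathrm E_B[U_1+\cdots+U_k]$ to first order, for all $B$ and all $k\le|B|$.

### C. A bounded range of error levels

For $R<\infty$, let $\bar\pi(M,R)$ be the supremum of $\pi(R)$ over all $K\ge\max\{M,2\}$ and all densities. The function
$$\varphi_R(\rho):=\log\frac{\rho}{\rho-1}+\frac{\log R}{\rho}$$
decreases strictly from $\infty$ to $0$ on $(1,\infty)$. Let $\rho^*(R)$ solve $\varphi_R(\rho)=1$.

**Theorem V.3.** *For $1\le R<\infty$ and every $M$,*
$$1+\log R\ \le\ \bar\pi(M,R)\ \le\ \rho^*(R).\tag{12}$$
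*Moreover, $\bar\pi(1,R)=1+\log R$ and $\lim_{M\to\infty}\bar\pi(M,R)=\rho^*(R)$.*

*Proof.* See Appendix C. ∎

### D. When there is no loss

**Corollary V.1.** *For every $K\ge2$, all densities and every $R\in[1,\infty]$, we have $\pi(R)=1$ if and only if $M=K$ or $M=R=1$.*

*Proof.* Sufficiency follows from (9) and (11). For necessity, take $B=[K]$.

Suppose $1<M<K$. Since $L_{M+1}/M\le p_{M+1}+p_1/M$, we have $v_{M+1}<p_1+p_{M+1}$. Also $v_k=p_k$ for $k\le M$. Thus $v(F^*)<p(F)$ for $F=[M+1]$, and $\pi(R)\ge\pi_B(1)>1$.

Suppose $M=1<R$, and put $y:=\min\{R,2\}$. Since $p_1+p_2\ge yp_1$, both $W_1(yx)$ and $W_2(x)$ are at least $xyp_1$. At the later of these times, some stream $i$ has received at least $xyp_i$ samples, and another stream $j$ at least $xp_j$. The later time is therefore at least $x(yp_1+p_2)$. Hence
$$W_1(yx)+W_2(x)\ge x(2yp_1+p_2).$$
Apply Lemma III.1 at accuracies $ay$ and $a$, let $a\to\infty$, and then let $\epsilon\downarrow0$. With Corollary IV.1, this gives
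$$\pi_B(R)\ge\frac{2yp_1+p_2}{(y+1)p_1+p_2}>1.\qquad\blacksquare$$

## VI. Numerical illustration

We evaluate the formulas on the Gaussian example of [1, Section VI], which has ten streams, five signals and $r=1$. The signal workloads are $(8/9,\ 32/25,\ 2,\ 32/9,\ 8)$, and the noises have the same five workloads. The prices $\pi_B(R)$, to three decimals, are:

| | Levels given ($R=1$) | Levels unspecified ($R=\infty$) |
|---|---|---|
| $M=1$ | 1 | 3.539 |
| $M=2$ | 1.326 | 2.940 |

For $M=2$ and $R=1$, the maximizing set is $F=[5]$. Every policy has $\mathrm E_B[U_4+U_5]\gtrsim15.72\,x$, whereas the two separate optima add up to about $11.86\,x$. This example is thus within one percent of the worst case $4/3$.

For a bounded range with $R=2$, the worst-case price is about $1.69$ with one sensor. It tends to about $2.06$ as the number of sensors grows.

## VII. Conclusion and future directions

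Whenever there are fewer sensors than streams, the simultaneous optimality proved in [1] requires both a single sensor and a sampling rule that knows the error levels to first order in the exponent. We have computed the loss exactly for every instance when $R=1$ or $R=\infty$.

For $1<R<\infty$, we have not determined the price of each instance. For fixed $M\ge2$ in that range, we have only bounded the worst-case price. Composite hypotheses, prior information on the signal set, and regimes in which $K$ grows as the error levels vanish are outside our results.

## Appendix A: Proof of the lower bounds

*Proof of Lemma III.1.* Let $n_i:=\lfloor(1-\epsilon)xp_i\rfloor$. For $i\in B$, let $E_i$ be the event that stream $i$ is declared at a time $n$ with $N_i(n)\le n_i$.

This event is determined by the randomization, the other streams and $X_i(1),\dots,X_i(n_i)$. On the $\sigma$-field that they generate, $d\mathrm P_B/d\mathrm P_{B\setminus\{i\}}=e^{\lambda_i(n_i)}$. Under $\mathrm P_{B\setminus\{i\}}$, the event $E_i$ entails a false alarm, so it has probability at most $e^{-x}$. Therefore
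$$\mathrm P_B(E_i)\le \mathrm P_B\big(\lambda_i(n_i)>(1-\epsilon/2)x\big)+e^{-\epsilon x/2}.$$

For $i\notin B$, let $E_i$ be the event that the policy terminates with $i$ undeclared and $N_i(T_{\rm stop})\le n_i$. Comparing with $\mathrm P_{B\cup\{i\}}$ in the same way gives
$$\mathrm P_B(E_i)\le \mathrm P_B\big(-\lambda_i(n_i)>(1-\epsilon/2)rx\big)+e^{-\epsilon rx/2}.$$

Neither bound depends on the policy, and both vanish as $x\to\infty$ by the law of large numbers. Hence the event $\{D(T_{\rm stop})=B\}\setminus\bigcup_iE_i$ has probability tending to one, uniformly over $\Delta(x)$.

On this event, if $k\le m$, then $U_k=T_k$ and at least $k$ signals satisfy $N_i(U_k)\ge(1-\epsilon)xp_i$. If $k>m$, then $U_k=T_{\rm stop}$ and all streams satisfy that inequality. In both cases $U_k\ge W_k((1-\epsilon)x)$. ∎

*Proof of Lemma III.2.* Write $N_i(t)=\min\{N_i(t),xp_i\}+(N_i(t)-xp_i)^+$. Since $N_i$ is non-decreasing and 1-Lipschitz,
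$$N_i(t)\ge\big(xp_i-(C_i(x)-t)^+\big)^++p_i\int_x^\infty1\{C_i(z)\le t\}\,dz.\tag{13}$$
The left sides sum to at most $Mt$. It remains to show that replacing each $C_i$ by $W_i$ does not increase the sum of the right sides. For $i>m$ this holds termwise, because $W_i\ge C_i$.

Consider the integral terms of the signals. For each $z$, the sets $\{i\le m:C_i(z)\le t\}$ and $\{k\le m:W_k(z)\le t\}$ have the same size. The second is an initial segment of $[m]$, so its total workload is no larger.

For the remaining terms, convexity of the positive part gives
$$(q-w)^++(q'-w')^+\le(q-w')^++(q'-w)^+\qquad(q\le q',\ w\le w'\le\infty).$$
Since $p_1\le\cdots\le p_m$, sorting the values $(C_i(x)-t)^+$, $i\le m$, into increasing order does not increase their contribution. ∎

*Proof of Theorem III.1.* (i) We have $C_i(x)\ge xp_i$ for every $i$. Combining this with (2) at $t=W_k(x)$, when that time is finite, gives $W_k(x)\ge xv_k$.

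We next show that
$$\sum_{j\in F^*}W_j(x)\ge xp(F).\tag{14}$$
This is immediate if $|F|\le M$ or if the left side is infinite. Otherwise, let $l:=\min F^*$ and use (2) at $t=W_l(x)$. Each $j\in F\setminus F^*$ contributes at least $xp_j$. Each of the $M$ indices $j\in F^*$ contributes at least $xp_j-W_j(x)+W_l(x)$. The terms $MW_l(x)$ cancel, which proves (14).

Now apply Lemma III.1, take expectations, let $x\to\infty$ and then let $\epsilon\downarrow0$. This gives (3).

(ii) By (i), $t_k\ge p_k$, so the integrands in (4) are well defined. We use the identity
$$\big(p-(w-s)^+\big)^+=p\int_0^11\{w-\theta p\le s\}\,d\theta.\tag{15}$$
Fix $\epsilon\in(0,1)$ and put $x:=(1-\epsilon)a$. Let $Z_k(y):=W_k(xy)/x$, computed for the rule $S^a$. Note that $Z_k(y)\ge p_k$ for $y\ge1$.

In (2), substitute $t=xs$ and $z=xy$, divide by $x$, and apply (15). Then multiply by $-\psi'(s)$ and integrate over $s\ge0$. Since $\int_0^\infty s(-\psi'(s))\,ds=1/\gamma$, every sample path satisfies
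$$\sum_kp_k\Big[\int_0^1\psi(Z_k(1)-\theta p_k)\,d\theta+\int_1^R\psi(Z_k(y))\,dy\Big]\le\frac M\gamma,\tag{16}$$
where $\psi(\infty):=0$.

Fix $k$, $y\in Y_R$ and $c\in[0,p_k]$, and let $G:=\{xZ_k(y)\le U_k^{a,y}\}$. Lemma III.1 at accuracy $ay$ gives $\mathrm P_B(G)\to1$ as $a\to\infty$. The function $\psi$ is nonnegative, convex and decreasing. Jensen's inequality, applied conditionally on $G$, therefore gives
$$\mathrm E_B\big[\psi(Z_k(y)-c)\big]\ \ge\ \mathrm P_B(G)\,\psi\Big(\frac{\mathrm E_B[U_k^{a,y}]}{x\,\mathrm P_B(G)}-c\Big).$$
The lower limit of the right side is at least $\psi\big(yt_k/(1-\epsilon)-c\big)$.

Take expectations in (16) and apply Fatou's lemma as $a\to\infty$. Then let $\epsilon\downarrow0$ and use monotone convergence. This proves (4). ∎

## Appendix B: Proof of the upper bound

*Proof of Theorem IV.1.* Fix $B$ and $\epsilon>0$, and consider the policy of Section IV at accuracy $x=ay$, $y\in Y_R$.

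*Error control.* Every stream is sampled infinitely often, and every LLR has nonzero drift. Termination is therefore almost sure.

A false alarm in stream $i$ requires $\sup_j\lambda_i(j)\ge x+\log K$. By the maximal inequality for the likelihood-ratio martingale, this has probability at most $e^{-x}/K$. Likewise, a miss requires $\inf_j\lambda_i(j)\le-rx-\log K$, which has probability at most $e^{-rx}/K$. A union bound shows that the policy lies in $\Delta(x)$.

*Reduction to sample counts.* Let $\xi_i:=\lambda_i$ for $i\in B$ and $\xi_i:=-\lambda_i/r$ otherwise. Let $V$ be the least positive integer such that
$$\xi_i(j)\ge\frac{j}{(1+\epsilon)p_i}\qquad\text{for all }i\text{ and all }j\ge V.\tag{17}$$
By Lemma D.2, $V$ has finite moments of every order. Put $c_0:=\max\{1,1/r\}\log K$ and
$$\nu_i:=\max\{V,\lceil(1+\epsilon)p_i(x+c_0)\rceil\},\qquad\tau_i:=\inf\{n\in\mathbb N:N_i(n)\ge\nu_i\}.$$
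By time $\tau_i$, the LLR of stream $i$ has reached the upper threshold if $i\in B$, and the lower threshold otherwise. Hence
$$U_k\le\max_{i\le k}\tau_i\quad(k\le m),\qquad U_k\le\max_{i\le K}\tau_i\quad(k>m).\tag{18}$$

For each $l\ge1$, exploration alone gives every stream at least $l$ samples by time $(Kl)^2$. Thus $\tau_i\le(K\nu_i)^2$, and $\hat B(n)=B$ for all $n\ge(KV)^2$. Among the first $n$ instants, the rule therefore departs from $\sigma_B$ at most $\sqrt n+(KV)^2$ times, so
$$N_i(n)\ge a'h_i(n/a')-1-\sqrt n-(KV)^2.\tag{19}$$

*Bounding $\tau_i$.* Suppose $t_{B,i}<\infty$, and let $n_i:=\lceil(1+2\epsilon)xt_{B,i}\rceil$. On $\{V\le x^{1/4}\}$, inequalities (5) and (19) give
$$N_i(n_i)\ge(1+2\epsilon)xp_i-1-\sqrt{n_i}-K^2\sqrt x\ \ge\ \nu_i,$$
provided $x$ exceeds a constant $x_0(\epsilon)$. On this event, $\tau_i\le n_i$.

On $\{V>x^{1/4}\}$, the number $\nu_i$ is at most a constant multiple of $V^4$. Hence $\tau_i\le(K\nu_i)^2\le c_1V^8$, where $c_1$ does not depend on $a$ or $y$.

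Combining the two cases with (18) and the definition of a target, we obtain a finite $c(\epsilon)$ such that
$$\mathrm E_B[U_k^{a,y}]\le(1+2\epsilon)\,ay\,t_{B,k}+c(\epsilon)\qquad\text{for all }a\ge x_0(\epsilon),\ y\in Y_R.$$
The constants can be chosen common to the finitely many $B$ and $k$. Now let $\epsilon=\epsilon(a)$ tend to zero so slowly that $x_0(\epsilon(a))\le a$ eventually and $c(\epsilon(a))/a\to0$. This gives (7).

For linear plans, $a'h_i(n/a')=h_i(n)$. The same timetables, and hence the same sampling rule, then serve all $a$ and $\epsilon$. ∎

## Appendix C: Proof of the worst-case prices

Any positive signal workloads can be realized by $f_i=\mathcal N(0,1)$ and $g_i=\mathcal N(\sqrt{2/p_i},1)$. For $M\ge2$ we use the geometric sequence
$$p_k=\omega^{-(k-M)^+},\qquad k\ge1.\tag{20}$$
By induction, $L_{M+j}=M\omega^{-j}$ for $j\ge0$. Hence $v_k=p_k$ for all signals with these workloads.

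*Proof of Theorem V.2(iii).* Fix $B$ and $F$, and let $n:=|F|$. If $n\le M$ or $M=1$, then $p(F)\le v(F^*)$ by (1). So assume $n>M\ge2$.

Let $q_1\le\cdots\le q_n$ be the workloads in $F$. Put $Q_j:=q_1+\cdots+q_j$ and $w_j:=\max\{q_j,Q_j/M\}$. If $k$ is the $j$th smallest index in $F$, then $[k]$ contains $j$ members of $F$, so $v_k\ge w_j$ by (1). With $d:=n-M$, it follows that
$$v(F^*)\ge\sum_{j>d}w_j=Q_n-Q_d+\sum_{j>d}(w_j-q_j).\tag{21}$$

Let $u':=\min\{d,M\}$ and $l:=n-u'=\max\{d,M\}$. We have
$$w_j-q_j\ge\max\{0,\ Q_{j-1}-\omega Q_j\}.$$
Weighting the terms with $j>l$ by $(u'/M)\omega^{j-l-1}\in[0,1]$ gives a telescoping sum:
$$\sum_{j>d}(w_j-q_j)\ge\frac{u'}M\sum_{j=l+1}^n\omega^{j-l-1}(Q_{j-1}-\omega Q_j)=\frac{u'}M\big(Q_l-\omega^{u'}Q_n\big).$$
Also $Q_d\le(u'/M)Q_l$. This is an equality if $d\ge M$, and it follows from the ordering of the $q_j$ if $d<M$. Substituting in (21),
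$$v(F^*)\ge\Big(1-\frac{u'}M\omega^{u'}\Big)p(F).$$
The sequence $j\omega^j$ is non-decreasing for $j=0,\dots,M$, and $u'\le u$. By part (ii), $\pi(1)$ is at most (11).

If $M\in\{1,K\}$, then (11) equals one and is attained by all densities. Otherwise, take $M+u$ signals with workloads (20), and let $F=[M+u]$. Then $p(F)=M\omega^{-u}$ and $v(F^*)=M\omega^{-u}-u$. Their ratio is (11). ∎

*Proof of Theorem V.3.* *Upper bounds.* Take $t=\rho v$ with $\rho\ge1$, and the lazy candidate (6). Since $v$ is non-decreasing, (1) gives
$$\sum_kp_k1\{v_k\le c\}\le Mc\qquad\text{for all }c\ge0.\tag{22}$$
The integral terms in (6) therefore sum to at most
$$\int_1^R\frac{Ms}{\rho y}\,dy=\frac{Ms\log R}{\rho}.$$

For the other terms, use (15) and $\rho v_k-\theta p_k\ge(\rho-\theta)v_k$. If $\rho>1$, then by (22) they sum to at most
$$\int_0^1\frac{Ms}{\rho-\theta}\,d\theta=Ms\log\frac\rho{\rho-1}.$$
Thus $\sum_kh_k(s)\le Ms\,\varphi_R(\rho)$, and (6) is a plan for $\rho=\rho^*(R)$.

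If $M=1$, use instead $\rho v_k-\theta p_k\ge\rho(L_k-\theta p_k)$. By (15), the first term of $h_k(s)$ is at most the length of $[L_{k-1},L_k]\cap[0,s/\rho]$. These lengths sum to at most $s/\rho$, so (6) is a plan for $\rho=1+\log R$.

Theorem IV.1 and Corollary IV.1 now give both upper bounds.

*Lower bounds.* Let $\rho>\bar\pi(M,R)$, and let $p_1\le p_2\le\cdots$ be an infinite positive sequence. For each $K$, take the first $K$ workloads and $B=[K]$. Some design has ratio at most $\rho$, so (4) holds with $t=\rho v$. The values $v_k$ do not depend on $K$. Hence (4) also holds with the sum taken over all $k\ge1$.

First take $p_k=1$ for all $k$, so that $v_k=k/M$ for $k\ge M$. For $c>0$,
$$\gamma\sum_{k\ge M}\psi(cv_k)\ge\gamma\int_M^\infty\psi(cz/M)\,dz=\frac Mc(1+c)^{-\gamma}\ \longrightarrow\ \frac Mc\qquad\text{as }\gamma\downarrow0.$$
In (4), bound $\psi(\rho v_k-\theta)$ below by $\psi(\rho v_k)$. Apply the last display with $c=\rho$ and $c=\rho y$, and use Fatou's lemma. This gives $M(1+\log R)/\rho\le M$, which proves the left side of (12).

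Next let $M\ge2$ and take the workloads (20). For $c>0$,
$$\gamma\sum_{k\ge M}p_k\psi(cp_k)=\gamma\sum_{j\ge0}\omega^{j\gamma}(\omega^j+c)^{-1-\gamma}\ \longrightarrow\ \frac1{c\log(1/\omega)}\qquad\text{as }\gamma\downarrow0.$$
Here $v_k=p_k$, so we may apply this in (4) with $c=\rho-\theta$ and $c=\rho y$. Fatou's lemma gives
$$\varphi_R(\rho)\le M\log(1/\omega).$$
Consequently $\bar\pi(M,R)\ge\varphi_R^{-1}\big(M\log(1/\omega)\big)$. Since $M\log(1/\omega)\to1$ as $M\to\infty$, this bound tends to $\rho^*(R)$. ∎

## Appendix D: Supporting lemmas

**Lemma D.1.** *Let $h_1,\dots,h_K$ be non-decreasing 1-Lipschitz functions on $[0,\infty)$ with $h_i(0)=0$ and $\sum_ih_i(s)\le Ms$ for all $s$. There are sets $\sigma(n)\subseteq[K]$ with $|\sigma(n)|\le M$ such that, for all $i$ and $n$, the index $i$ lies in at least $\lfloor h_i(n)\rfloor$ of $\sigma(1),\dots,\sigma(n)$.*

*Proof.* Start with $\sigma(n):=\{i:\lfloor h_i(n)\rfloor>\lfloor h_i(n-1)\rfloor\}$. By the Lipschitz property, $i$ lies in exactly $\lfloor h_i(n)\rfloor$ of the first $n$ sets.

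We repair the sizes for $n=1,2,\dots$ in turn. At step $n$, each earlier set has size at most $M$, and the first $n$ sets have total size at most $Mn$. If $|\sigma(n)|>M$, some earlier set has fewer than $M$ elements, so it lacks an element of $\sigma(n)$. Move that element to the earlier set, and repeat until $|\sigma(n)|\le M$.

No move decreases a cumulative count. After its own step, a set only gains elements, and it does so at most $M$ times. Every set therefore stabilizes, and the limiting sets have the required properties. ∎

The last lemma is a form of [1, Lemma D.3].

**Lemma D.2.** *The variable $V$ in (17) has finite moments of every order under $\mathrm P_B$.*

*Proof.* Each $\xi_i$ is a random walk with drift $1/p_i$. Jensen's inequality gives $\mathrm E_B[e^{-\theta\xi_i(1)}]\le1$ for $0\le\theta\le\min\{1,r\}$.

Let $\mu:=1/((1+\epsilon)p_i)$. The function $\theta\mapsto\mathrm E_B[e^{-\theta(\xi_i(1)-\mu)}]$ is finite on that interval, equals one at zero, and has a negative right derivative there. It therefore takes a value $\kappa_i<1$.

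Chernoff's bound gives $\mathrm P_B(\xi_i(j)<\mu j)\le\kappa_i^j$. Hence $\mathrm P_B(V>n)\le\sum_i\sum_{j\ge n}\kappa_i^j$, which decays geometrically in $n$. ∎

## References

[1] Y. Xing and G. Fellouris, "Active sequential signal detection with asynchronous decisions," arXiv:2604.04755, 2026.

[2] Y. Xing and G. Fellouris, "Asymptotically optimal sequential multiple testing with asynchronous decisions," *Bernoulli*, vol. 31, no. 1, pp. 271–294, 2025.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1432–1450, 2015.

[4] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection under sampling constraints," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, pp. 8126–8146, 2023.

[5] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

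[6] K. Cohen and Q. Zhao, "Asymptotically optimal anomaly detection via sequential testing," *IEEE Trans. Signal Process.*, vol. 63, no. 11, pp. 2929–2941, 2015.

[7] H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama, "Good arm identification via bandit feedback," *Mach. Learn.*, vol. 108, no. 5, pp. 721–745, 2019.

[8] B. Cho, D. Meier, K. Gan, and N. Kallus, "Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits," in *Proc. AISTATS*, 2025.

[9] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, no. 3, pp. 755–770, 1959.

[10] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[11] M. Jourdan, A. Delahaye-Duriez, and C. Réda, "An anytime algorithm for good arm identification," *J. Mach. Learn. Res.*, vol. 27, no. 19, pp. 1–90, 2026.

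[12] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, vol. 6, no. 1, pp. 1–12, 1959.

[13] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, pp. 177–185, 1974.

[14] B. Chen, A. van Vliet, and G. J. Woeginger, "An optimal algorithm for preemptive on-line scheduling," *Oper. Res. Lett.*, vol. 18, pp. 127–131, 1995.

[15] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *Proc. COLT*, 2010.

[16] A. Carpentier and A. Locatelli, "Tight (lower) bounds for the fixed budget best arm identification bandit problem," in *Proc. COLT*, 2016.

[17] D. Kirkpatrick, "Hyperbolic dovetailing," in *Proc. ESA*, 2009.

[18] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.
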